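# Migrating Without Tags: A Square-Root Law for Congestion-Free Updates in Hybrid Software Defined Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Traffic engineering in a hybrid software defined network (H-SDN) repeatedly rewrites destination-based splitting ratios. Legacy routers apply these changes at unpredictable times and read no version tags, so a move between two good routings can overload the network. We determine, up to logarithmic factors, the worst-case number of update rounds needed to keep every transient state within a factor $1+\epsilon$ of the larger of the initial and final utilizations. We assume fixed demands, loop-free initial and final tables, and SDN routers (if any) that switch simultaneously. Each transient state is measured by its steady-state load. If a route meets at most $L$ legacy routers, then $\tilde O(\sqrt L/\epsilon)$ rounds suffice in every directed network, for any number of destinations. Transient loops are allowed, and their load is counted. If the old and new tables of each destination have an acyclic union, then $\tilde O(\min\{\sqrt L,n^{1/3}\}/\epsilon)$ loop-free rounds suffice on $n$ routers. For $\epsilon\le1/64$, both bounds are matched by a lower bound against all schedules. On a ring of legacy routers and for constant $\epsilon$, the optimum is $\tilde\Theta(\sqrt n)$ rounds, whereas loop-free schedules need $n-1$. The hidden factors are polylogarithmic in $n$, $1/\epsilon$ and the ratio of total demand to the smallest capacity, after utilization is normalized to one.**

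***Index Terms*—Traffic engineering, hybrid SDN, consistent network updates, destination-based routing, round complexity**

## I. Introduction

### A. H-SDN: Routing That Changes Every Cycle

A hybrid software defined network combines SDN elements with legacy routers. He and Song [1] proposed a simple forwarding protocol for it. Every router aggregates the flows towards a destination and splits them over its outgoing links by configurable ratios. In each cycle, the controller selects sources, computes near-optimal ratios and sends them to all routers.

This design settles which routing to install. It leaves open how to get there. While new ratios are spreading, some routers use them and others do not. The resulting flow need not resemble either the old or the new one.

### B. Congestion-Free Updates in H-SDN

In a pure SDN the difficulty can be avoided. Tunnels or version tags let a flow change its entire route at the ingress. Link loads are then linear in the ingress decisions, and $O(1/\epsilon)$ interpolation steps keep the overload below a factor $1+\epsilon$ [3].

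A legacy router sees only the destination. Loads are therefore sums of products of ratios chosen by different routers, and small discrepancies multiply along a route. Moreover, the old and new tables may together form cycles, in which a small discrepancy can trap traffic. This paper asks how many rounds of updates these effects cost.

### C. Contributions

Our contributions are three-fold. They hold in the model of Section IV: demands are fixed, the two end configurations are loop-free, SDN routers switch together, and loads are evaluated in steady state. Let $L$ be the largest number of legacy routers on an old or new route, and let $\Lambda$ be the logarithmic factor defined in (2).

Firstly, we give an explicit schedule of $O(\sqrt L\,\Lambda^{3/2}/\epsilon)$ rounds for every directed network (Theorem 1). It handles many destinations, background traffic and source redirection, and it solves no linear program. Intermediate tables may contain loops, but all traffic is delivered and every traversal of a link is counted.

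Secondly, suppose that the old and new tables of each destination have an acyclic union. We show that $O(n^{1/3}\Lambda^{5/3}/\epsilon)$ loop-free rounds then suffice, however long the routes are (Theorem 2).

Thirdly, we prove lower bounds against arbitrary schedules, with one destination and only legacy routers. For $\epsilon\le1/64$, an acyclic network with unit capacities needs $\Omega(\sqrt L/\epsilon)=\Omega(n^{1/3}/\epsilon)$ rounds (Theorem 3). A ring needs $\Omega(\sqrt n)$ rounds under any constant overload, and $n-1$ rounds if loops are forbidden (Theorem 4). Tolerating transient loops thus gives a nearly quadratic speedup on the ring.

Section II reviews related works, and Section III explains the design. Section IV states the model. Sections V and VI present the algorithms, Section VII proves the lower bounds, and Section VIII concludes.

## II. Related Works

Traffic engineering in partially upgraded networks was studied in [1], [2], and forwarding anomalies during hybrid updates in [4]. We refer to [5] for a survey of consistent updates.

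The closest earlier result is that of SWAN [3]. If a fraction $s$ of every link is kept free, linear interpolation updates a tunnel-based routing in $\lceil1/s\rceil-1$ congestion-free steps. zUpdate [6] plans such steps on top of the two-phase commit of [7]. Brandt *et al.* [8] decide in polynomial time whether splittable flows can be migrated without congestion. In these works, each flow switches between consistent end-to-end routings. We also interpolate, but we cannot assume this consistency.

Updates without tags have mostly been studied for unsplit routes. Loop-free destination-based updates were considered in [9], and recently in [10]. Ludwig *et al.* [11] showed that strong loop freedom can require $\Omega(n)$ rounds. The loop-free part of Theorem 4 is a version of this known phenomenon. Capacity constraints for unsplittable flows are treated in [12], [13]. We know of no earlier sublinear bound for congestion-free updates of hop-by-hop splitting ratios.

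Our analysis uses ideas from several other areas. O'Cinneide [14] showed that an entrywise relative perturbation $\delta$ of an $n$-state Markov chain changes its stationary probabilities by a factor $e^{O(n\delta)}$. Used directly, this permits steps of size only about $\epsilon/n$. Restarts are known to stabilize Markov chains [15], and our phantom traffic acts as a restart of the time-reversed chain. The square-root gain rests on the same moment calculation as composition in differential privacy [16], [17]. One potential in Section VI is the cumulative residual entropy [18], used in the spirit of Chazelle's bounds on averaging systems [19]. The backward walk in Section VII is the standard dual of the random average process [20].

## III. Update Design: Two Obstacles

This section gives intuition only.

### A. Errors Along a Route

Suppose that each of $L$ routers changes its ratios by a relative amount $\delta$. The weight of a single route can grow by a factor $e^{\delta L}$. However, the changes at each router sum to zero. Along a randomly chosen route they behave like a martingale, whose typical size is $\delta\sqrt L$. This suggests steps of size about $\epsilon/\sqrt L$.

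### B. Loops and Phantom Traffic

The argument breaks down when the interpolated table has cycles, because its routes no longer have bounded length.

Our remedy is to compute the ratios as if each legacy router injected *phantom traffic*, at about $\epsilon/L$ times its throughput. This traffic is never sent. In the two end configurations it would add only an $O(\epsilon)$ fraction to each load. In every interpolated flow, it makes a fixed fraction of the throughput of each legacy router fresh. This damps accumulated errors, even inside cycles.

## IV. Asynchronous Updates in Hybrid SDNs

### A. System Model and Notations

The network is a directed graph $G(V,E)$ with $n\ge2$ routers, each either an *SDN router* or a *legacy router*. Link $e$ has capacity $c(e)>0$ and background traffic $b(e)\ge0$. For each destination $t$, router $u\ne t$ injects traffic at rate $\sigma(u)\ge0$. We omit the index $t$ when the destination is fixed, and we leave out routers that cannot reach $t$.

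A *table* $P$ for $t$ gives every $u\ne t$ a probability distribution $P(u,\cdot)$ on its outgoing links. It is *loop-free* if its links of positive ratio form an acyclic graph. Its *throughput* $m$ is the least nonnegative solution of

$$m(v)=\sigma(v)+\sum_{u\neq t} m(u)P(u,v),\qquad v\ne t. \tag{1}$$

This solution is the limit of the increasing iteration started from zero, and it is monotone in $\sigma$. Link $(u,v)$ carries the flow $m(u)P(u,v)$. If $m$ is finite, summing (1) shows that all traffic is delivered.

A *configuration* has one table per destination. Its *utilization* is the maximum, over links, of background traffic plus total flow, divided by capacity.

Source redirection as in [1] is included. For each request, add a node that injects its demand and has uncapacitated links to the admissible sources. The ratios of this node are the redirection fractions.

### B. The Update Problem

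We are given loop-free configurations $P_{\rm old}$ and $P_{\rm new}$. A *schedule* is a sequence of configurations that starts with the former and ends with the latter. Each consecutive pair is a *round*.

In a *mixed state* of a round, each legacy router uses either of the two configurations, and may choose separately for each destination. The SDN routers all use the first or all use the second, as with timed updates [21]. A router that cannot be synchronized is simply counted as legacy.

Let $\lambda>0$ be the larger utilization of $P_{\rm old}$ and $P_{\rm new}$. For $0<\epsilon\le1$, a schedule is *$\epsilon$-safe* if every mixed state has utilization at most $(1+\epsilon)\lambda$. It is *loop-free* if every mixed state is.

**Table I. Basic notations.**

| Notation | Definition |
|---|---|
| $D$ | Total injected rate over all destinations |
| $c_{\min}$ | Smallest link capacity |
| $K$ | $D/(\lambda c_{\min})$ |
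| $L$ | Most legacy routers on a path of one old or new table, excluding its destination |
| $x,\ y$ | Flows of the old and new table of a destination |

If $L=0$, one round suffices, so we assume $L\ge1$. Our upper bounds involve

$$\Lambda\triangleq\ln\frac{n(1+K)}{\epsilon}, \tag{2}$$

which is $O(\log(n/\epsilon))$ whenever $K$ is polynomial in $n$.

## V. Algorithm for General Updates

### A. Proposed Algorithm

Alg. 1 pads both end flows with phantom traffic and interpolates between them. It uses the parameters

$$\alpha=\frac{\epsilon}{10},\quad \eta=\frac{\alpha\lambda c_{\min}}{n^2},\quad Z_{\max}=2(D+n\eta),\quad \kappa_0=\frac{\eta}{Z_{\max}},\quad \ell=\ln\frac1{\kappa_0}.$$

Note that $\ell\ge\ln4$ and $\ell=\ln(2n+20Kn^2/\epsilon)=O(\Lambda)$.

---

**Algorithm 1: Padded interpolation with step $\delta\le\alpha$.**

**Input:** $P_{\rm old}$, $P_{\rm new}$, injected rates, $\epsilon$, $\delta$

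1. $J\leftarrow\lceil\delta^{-1}\ln(1/(\alpha\kappa_0^2))\rceil$
2. **for** each destination $t$ **do**
   - $\tilde X\leftarrow$ throughput of $P_{\rm old}$ under injection $\sigma+\eta$
   - $\hat X\leftarrow$ throughput of $P_{\rm old}$ under injection $\sigma+\eta+\frac{\alpha}{L}\tilde X\cdot\mathbf 1_{\rm legacy}$
   - Compute $\tilde Y$ and $\hat Y$ from $P_{\rm new}$ in the same way
   - For $i=-J,\dots,J$ and $u\ne t$, set

$$P_i(u,\cdot)\leftarrow\frac{\hat X(u)P_{\rm old}(u,\cdot)+e^{i\delta}\,\hat Y(u)P_{\rm new}(u,\cdot)}{\hat X(u)+e^{i\delta}\,\hat Y(u)}$$

**Output:** $P_{\rm old},P_{-J},\dots,P_J,P_{\rm new}$

---

Each throughput is computed by one pass in topological order. The schedule has $2J+2=O(\Lambda/\delta)$ rounds.

We first bound the padding. Traffic visits a router at most once under $P_{\rm old}$. So $\eta\le\tilde X\le D+n\eta$, and the injection $\eta$ adds at most $n\eta$ to any link.

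The second injection adds to the throughput of $v$ the amount

$$\frac\alpha L\sum_{u\text{ legacy}}\tilde X(u)\Pr[\text{traffic at }u\text{ visits }v].$$

The sum counts each unit of $\tilde X(v)$ once for every legacy router on its way up to and including $v$. Hence $\hat X\le(1+\alpha)\tilde X$. The padded flow $\hat x(u,v)=\hat X(u)P_{\rm old}(u,v)$ therefore satisfies

$$\hat x(e)\le(1+\alpha)(x(e)+n\eta),\qquad \eta\le\hat X(u)\le Z_{\max}. \tag{3}$$

Its total injection equals its flow into $t$, which is at most $(1+\alpha)(D+n\eta)\le Z_{\max}$. The same statements hold for $\hat y$ and $\hat Y$.

Let $\tau_i=e^{i\delta}/(1+e^{i\delta})$, and define the *reference flow* and its throughput by

$$z_i=(1-\tau_i)\hat x+\tau_i\hat y,\qquad Z_i=(1-\tau_i)\hat X+\tau_i\hat Y.$$

Then $P_i(u,v)=z_i(u,v)/Z_i(u)$. For a fixed $i$, define the *phantom fraction* $\kappa_v$ by

$$\sigma(v)+\sum_u z_i(u,v)=(1-\kappa_v)Z_i(v). \tag{4}$$

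The quantity $\kappa_vZ_i(v)$ is a convex combination of the two phantom injections at $v$. Consequently,

$$\kappa_vZ_i(v)\ge\eta,\qquad \kappa_v\ge\kappa_0,\qquad \kappa_v\ge\kappa\triangleq\frac{\alpha}{2L}\ \text{ if $v$ is legacy}. \tag{5}$$

### B. Stability of the Reference Flow

Fix $i$ and drop it from the notation. Let $Q$ be a table that uses only links used by $P$, and put $r(u,v)=Q(u,v)/P(u,v)$ on those links. Let $p=\ell/\alpha$, so that $p\ge3$.

**Lemma 1.** *Suppose that every router $u\neq t$ satisfies*

$$\sum_vP(u,v)\,r(u,v)^p\le e^{\kappa_u(p-1)/2}. \tag{6}$$

*Then the throughput of $Q$ under the real injection $\sigma$ is at most $e^\alpha Z$.*

*Proof.* Let $m\le m'$ be consecutive iterates of (1) for $Q$. Both are finite. With $\rho=m/Z$ and $\rho'=m'/Z$,

$$Z(v)\rho'(v)=\sigma(v)\cdot1+\sum_uz(u,v)\cdot r(u,v)\rho(u).$$

By (4), the weights $\sigma(v)$ and $z(u,v)$ sum to $(1-\kappa_v)Z(v)$. Hölder's inequality and $1-\kappa_v\le e^{-\kappa_v}$ give

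$$e^{\kappa_v(p-1)}Z(v)\rho'(v)^p\le\sigma(v)+\sum_uz(u,v)\,r(u,v)^p\rho(u)^p.$$

Sum over $v\ne t$, and apply (6) and $\rho\le\rho'$. This yields

$$\sum_v\left(e^{\kappa_v(p-1)}-e^{\kappa_v(p-1)/2}\right)Z(v)\rho'(v)^p\le D.$$

The coefficient in parentheses is at least $\kappa_v(p-1)/2\ge\kappa_v$. By (5), we get $\rho'(v)^p\le D/\eta\le e^\ell$, so $\rho'(v)\le e^\alpha$. The bound passes to the limit of the iteration. ∎

### C. Correctness and Number of Rounds

We now take

$$\delta=\sqrt{\frac{\kappa}{8p}}=\frac{\alpha}{4\sqrt{L\ell}}$$

and verify (6) for every mixed state $Q$.

*1) The first and last rounds.* In the first round, use $P_{-J}$ as the reference. A router that has switched has $r=1$. For a router that has not, (3) and the choice of $J$ give

$$r(u,v)\le1+e^{-J\delta}\,\frac{\hat Y(u)}{\hat X(u)}\le1+\alpha\kappa_0.$$

Hence

$$\sum_vP\,r^p=\sum_vQ\,r^{p-1}\le e^{\alpha\kappa_0(p-1)},$$

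which implies (6). The last round is symmetric, with reference $P_J$. This case does not depend on the value of $\delta$.

*2) The other rounds.* Use as the reference whichever of $P_i$ and $P_{i+1}$ the SDN routers are using, or $P_i$ if there are none. Then $r=1$ at all SDN routers.

From $i$ to $i+1$, the numerator and the denominator in Alg. 1 each grow by a factor in $[1,e^\delta]$. So at a legacy router,

$$e^{-\delta}\le r(u,v)\le e^\delta. \tag{7}$$

Under $P(u,\cdot)$, the variable $r-1$ has mean zero and lies in $[-2\delta,2\delta]$. Hoeffding's lemma gives

$$\sum_vP\,r^p\le\sum_vP\,e^{p(r-1)}\le e^{2p^2\delta^2}=e^{\kappa p/4}\le e^{\kappa(p-1)/2}.$$

Together with (5), this is (6).

*3) Link loads.* In both cases $r\le e^\alpha$. By Lemma 1 and (3), the flow of $Q$ on a link $e$ is at most

$$e^{2\alpha}z_i(e)\le e^{3\alpha}\big[(1-\tau_i)x(e)+\tau_iy(e)+n\eta\big], \tag{8}$$

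where the reference index $i$ is the same for all destinations. Sum (8) over the at most $n$ destinations and add $b(e)$. The total load is at most

$$e^{3\alpha}\big(\lambda c(e)+n^2\eta\big)\le e^{4\alpha}\lambda c(e)\le(1+\epsilon)\lambda c(e). \tag{9}$$

We have proved the following.

**Theorem 1.** *For every directed network, every pair of loop-free configurations with $L\ge1$, and every $0<\epsilon\le1$, Alg. 1 with $\delta=\alpha/(4\sqrt{L\ell})$ produces an $\epsilon$-safe schedule of $O(\sqrt L\,\Lambda^{3/2}/\epsilon)$ rounds.*

Since $L<n$, this is always $O(\sqrt n\,\Lambda^{3/2}/\epsilon)$.

## VI. Algorithm for Acyclic Updates

Suppose now that, for each destination, the links used by the old and new tables together form an acyclic graph. This holds, for instance, when only the ratios on a fixed forwarding DAG change. Every mixed state of Alg. 1 is then loop-free. We show that a larger step is safe when routes are long.

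### A. Sensitivity of a Loop-Free Table

Consider a loop-free table $P$ with a positive injection of total $S$ and throughput $Z$. Fix a router $w\neq t$, and let $A=Z(w)$.

Let $h(u)$ be the probability that traffic at $u$ visits $w$. Thus $h(w)=1$ and $h(t)=0$. Let $U$ be the set of routers $u\ne w$ with $h(u)>0$. For $u\in U$, put

$$g(u)=\sum_vP(u,v)\,|h(v)-h(u)|.$$

**Lemma 2.** $\displaystyle\sum_{u\in U}Z(u)g(u)\le A\,\big(32\,n\ln^2(S/A)\big)^{1/3}.$

*Proof.* Put $q_u=Z(u)h(u)/A$ and $\gamma_u=g(u)/h(u)$. We show that

$$\sum_{u\in U} q_u\gamma_u^2\le8\ln\frac SA,\qquad \sum_{u\in U} q_u^2\gamma_u\le4\ln\frac SA. \tag{10}$$

The lemma then follows from Hölder's inequality, because $q\gamma=(q\gamma^2)^{1/3}(q^2\gamma)^{1/3}\cdot1$.

Place at each router a mass equal to its injection. Process $U$ in topological order, moving the mass of each router to its next hops according to $P$. Router $u$ holds mass $Z(u)$ when it is processed. At the end, mass $A$ is at $w$, and all other mass is at nodes with $h=0$.

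For one step, write $Z$, $h$, $g$ for the values at $u$, and let $h'$ be the value of $h$ at a random next hop. Then $\mathbb E h'=h$. So the sum of mass times $h$ equals $A$ throughout, and

$$\mathbb E(h-h')^+=\mathbb E(h'-h)^+=g/2.$$

*First bound.* Consider the sum of mass times $h\ln h$. By Jensen's inequality it starts at $A\ln(A/S)$ or more, and it ends at zero. One step increases it by

$$Z\,\mathbb E\big[h'\ln(h'/h)-h'+h\big].$$

The expression in brackets is nonnegative, and it is at least $(h-h')^2/(2h)$ when $h'\le h$. The increase is therefore at least $Zg^2/(8h)=Aq_u\gamma_u^2/8$. Summing over the steps gives the first bound.

*Second bound.* Let $T(s)$ be the mass at nodes with value greater than $s$. Let $F(T)=T\ln T$, and consider $\int_0^1F(T(s))\,ds$. Since $\int_0^1T=A$ and $T\le S$, this potential starts at $A\ln S$ or less. It ends at $A\ln A$.

A step with $g=0$ leaves it unchanged, so assume $g>0$. Let $M=T(h)$ before the step. Put $\pi=\Pr[h'<h]\in(0,1)$ and $\mu=M+(1-\pi)Z$. Let $F'_-$ and $F'_+$ be the averages of the increasing function $F'$ over $[M,\mu]$ and $[\mu,M+Z]$, respectively.

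- For $s<h$, we have $T(s)\ge M+Z$, and $T(s)$ falls by $Z\Pr[h'\le s]\le\pi Z$. So $F(T(s))$ falls by at least $Z\Pr[h'\le s]\,F'_+$.
- For $s\ge h$, we have $T(s)\le M$, and $T(s)$ rises by $Z\Pr[h'>s]\le(1-\pi)Z$. So $F(T(s))$ rises by at most $Z\Pr[h'>s]\,F'_-$.

Each of the two probabilities integrates to $g/2$ over its range of $s$. The potential thus falls by at least $(Zg/2)(F'_+-F'_-)$.

Since $h(M+Z)\le A$, we have $F''\ge h/A$ on $(0,M+Z]$. The midpoints of the two intervals are $Z/2$ apart, so $F'_+-F'_-\ge Zh/(2A)$. The fall is at least $Z^2gh/(4A)=Aq_u^2\gamma_u/4$. Summing over the steps gives the second bound. ∎

### B. Correctness and Number of Rounds

Run Alg. 1 with

$$\delta=\frac{\alpha}{8(n\ell^2)^{1/3}}.$$

The first and last rounds are covered by Section V-C. Let $Q$ be a mixed state of the round from $P_i$ to $P_{i+1}$, and use $P_i$ as the reference.

For $\theta\in[0,1]$, put $P^\theta=(1-\theta)P_i+\theta Q$. This table is loop-free, and (7) gives $|Q-P_i|\le2\delta P^\theta$ entrywise.

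Let $Z^\theta$ be the throughput of $P^\theta$ under the padded injection of $z_i$. Then $Z^0=Z_i$. This injection is at least $\eta$ at every router and at most $Z_{\max}$ in total. Hence $\ln(S/A)\le\ell$ for every $w$ and $\theta$.

Differentiate (1), with $h$ and $U$ defined for $P^\theta$. The ratios of each router sum to one, so

$$\frac{dZ^\theta(w)}{d\theta}=\sum_{u\in U}Z^\theta(u)\sum_v(Q-P_i)(u,v)\,\big(h(v)-h(u)\big).$$

Routers outside $U$ contribute nothing, as all their next hops have $h=0$. Lemma 2 now gives

$$\frac{d\ln Z^\theta(w)}{d\theta}\le2\delta\,(32n\ell^2)^{1/3}\le\alpha.$$

Thus $Z^1\le e^\alpha Z_i$. By monotonicity, the real throughput of $Q$ obeys the same bound. Inequalities (8) and (9) follow as before.

**Theorem 2.** *Suppose that the old and new tables of each destination have an acyclic union. For every $0<\epsilon\le1$, there is a loop-free $\epsilon$-safe schedule with*

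$$O\!\left(\frac{\min\{\sqrt L\,\Lambda^{3/2},\ n^{1/3}\Lambda^{5/3}\}}{\epsilon}\right)$$

*rounds. It is produced by Alg. 1 with the larger of the two steps above.*

## VII. Lower Bounds

Both instances below have one destination, no background traffic and only legacy routers. The intermediate tables of a schedule are arbitrary.

### A. Acyclic Networks: The Cylinder

*1) Setup.* Fix an integer $k\ge1$ and $0<\epsilon\le1/64$. Let $W=\lceil64\sqrt k\rceil$.

The network has *cells* $(j,i)$ for $0\le j\le k$ and $i\in\mathbb Z/W\mathbb Z$. A cell consists of an entry router and an exit router, joined by a link from entry to exit. For $j<k$, the exit of $(j,i)$ has a *straight* link to the entry of $(j+1,i)$ and a *shift* link to the entry of $(j+1,i+1)$. The exits of layer $k$ are linked to $t$.

All capacities are one, and each entry of layer $0$ injects one unit. The old table always goes straight, and the new table always shifts. Thus $\lambda=1$, $L=2k+2$, $K=W$ and $n=\Theta(k^{3/2})$.

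A table is given by its shift probabilities $p_j(i)$. Let $m_j(i)$ be the throughput of cell $(j,i)$. Extend both periodically to $i\in\mathbb Z$. Each layer has total throughput $W$. In a mixed state of an $\epsilon$-safe schedule, $m_j(i)\le1+\epsilon\le2$.

*2) Heights.* Define $H_0(i)=i$ and

$$H_{j+1}(i)=(1-p_j(i))H_j(i)+p_j(i)H_j(i-1). \tag{11}$$

Induction on $j$ gives

$$H_j(i)-H_j(i-1)=m_j(i),\qquad H_{j+1}(i)=H_j(i)-p_j(i)m_j(i).$$

In particular, $H_j(i+W)=H_j(i)+W$. The old table has $H_k(0)=0$, and the new table has $H_k(0)=-k$.

Let $Q$ and $Q'$ be mixed states. Then $H_j^Q-H_j^{Q'}$ is periodic. Its increase over an interval of at most $W$ cells is at most $\sum_{i=1}^W\big(1+\epsilon-m_j^{Q'}(i)\big)=\epsilon W$. So for all $a$ and $b$,

$$\big(H_j^Q-H_j^{Q'}\big)(b)-\big(H_j^Q-H_j^{Q'}\big)(a)\le\epsilon W. \tag{12}$$

The *backward walk* of a table moves from position $(j+1,i)$ to $(j,i-1)$ with probability $p_j(i)$, and otherwise to $(j,i)$. By (11), the height along this walk is a martingale. For a mixed state, each step has conditional variance at most one, since its two outcomes differ by at most two. By Kolmogorov's inequality, the height ever deviates from its initial value by $W/8$ or more with probability at most $64k/W^2\le1/64$.

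*3) Progress in one round.*

**Lemma 3.** *In any round of an $\epsilon$-safe schedule, the heights of any two mixed states differ by at most $2\epsilon W$ at every position.*

*Proof.* Let $\Delta_j$ be the largest such difference in layer $j$, over all pairs of mixed states of the round. Then $\Delta_0=0$ and $\Delta_{j+1}\le\Delta_j+2$.

Suppose that $j$ is the first layer with $\Delta\triangleq\Delta_j>2\epsilon W$. All differences in layers $0,\dots,j$ are at most $\Delta$, and

$$\Delta\le2\epsilon W+2\le W/16.$$

Choose $Q$, $Q'$ and $a$ with $H_j^Q(a)-H_j^{Q'}(a)=\Delta$. Choose $b$ with $|H_j^Q(b)-H_j^Q(a)-W/2|\le1$. Let $\mathcal N$ be the set of positions whose height under $Q$ is at distance less than $W/4$ from $H_j^Q(a)+W\mathbb Z$. This set is periodic in $i$.

Define a table $Q''$ as follows. Cell $(j',i)$ follows $Q'$ if $(j'+1,i)\in\mathcal N$, and follows $Q$ otherwise. Then $Q''$ is a mixed state of the same round.

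Run the backward walk of $Q'$ from $(j,a)$, and stop it when it leaves $\mathcal N$ or reaches layer $0$. Until then it is also the backward walk of $Q''$, so $H^{Q''}-H^{Q'}$ is a martingale along it.

With probability at least $63/64$, the height under $Q'$ deviates by less than $W/8$. The height under $Q$ then deviates by less than $W/8+2\Delta\le W/4$. In that event the walk stays in $\mathcal N$ and reaches layer $0$, where all heights agree. Hence

$$\big|H_j^{Q''}(a)-H_j^{Q'}(a)\big|\le\Delta/64.$$

Similarly, the backward walk of $Q$ from $(j,b)$ avoids $\mathcal N$ with probability at least $63/64$, because $W/8+1\le W/4$. Outside $\mathcal N$ it is the backward walk of $Q''$. Hence

$$\big|H_j^{Q''}(b)-H_j^{Q}(b)\big|\le\Delta/64.$$

It follows that

$$\big(H_j^{Q''}-H_j^Q\big)(b)-\big(H_j^{Q''}-H_j^Q\big)(a)\ge\Delta-\frac{2\Delta}{64}>\epsilon W,$$

which contradicts (12). ∎

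The two configurations of a round are themselves mixed states. Each round therefore changes $H_k(0)$ by at most $2\epsilon W\le130\,\epsilon\sqrt k$, while the total change is $k$.

**Theorem 3.** *For every $k\ge1$ and $0<\epsilon\le1/64$, there is an acyclic unit-capacity instance with one destination, only legacy routers, $L=2k+2$ and $n=\Theta(k^{3/2})$, in which every $\epsilon$-safe schedule has at least $\sqrt k/(130\,\epsilon)$ rounds.*

On these instances $\Lambda=O(\log(n/\epsilon))$. So Theorem 1 is tight in $L$ and $\epsilon$, and Theorem 2 is tight in $L$, $n$ and $\epsilon$, up to logarithmic factors.

### B. General Networks: The Ring

Consider the ring $t=u_0,u_1,\dots,u_N,u_{N+1}=t$, with links of capacity $N$ in both directions. Each of $u_1,\dots,u_N$ injects one unit. The old table sends everything from $u_i$ to $u_{i+1}$, and the new table sends everything to $u_{i-1}$. Thus $\lambda=1$ and $n=N+1$.

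For a table with finite throughput, let $F_i$ be the flow from $u_i$ to $u_{i+1}$, and let $B_i$ be the flow in the opposite direction. Put $a=B_0$. Conservation on $\{u_1,\dots,u_i\}$ gives

$$F_i-B_i=i-a. \tag{13}$$

A schedule must move $a$ from $0$ to $N$. Consider a round from $P$ to $P'$, with values $a<a'$.

*1) Bounded overload.* Suppose that all mixed states have utilization at most $C\ge1$. We claim that $a'-a\le9\sqrt{CN}$. We may assume $a'-a>6$.

Let $j$ be an integer within distance one of $(a+a')/2$. Let $Q$ follow $P$ on $u_1,\dots,u_j$ and $P'$ elsewhere, and let $a''$ be its value. Reflecting the ring replaces each value $a$ by $N-a$, replaces $j$ by $N-j$, and exchanges the roles of $P$ and $P'$. So we may assume $a''\ge(a+a')/2$.

Let $F_i$ and $B_i$ refer to $P$. For $i\le j$, let $\rho_i$ be the throughput of $u_i$ under $Q$ divided by its throughput under $P$. Applying (13) to $Q$ gives

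$$\rho_1B_0=a'',\qquad \rho_{i+1}B_i=\rho_iF_i+a''-i\quad(1\le i<j). \tag{14}$$

Since $a''>a=B_0$, we have $\rho_1>1$. If $\rho_i>1$, then (13) and (14) give $\rho_{i+1}B_i>B_i$. By induction, $\rho_i>1$ for all $i\le j$.

Now let $a<i<j$. Then $F_i>0$ and $i\le a''$, so $\rho_{i+1}B_i\ge\rho_iF_i$. Also $\rho_iF_i$ is a link load of $Q$, so it is at most $CN$. Therefore

$$\frac1{\rho_{i+1}}\le\frac{B_i}{\rho_iF_i}=\frac1{\rho_i}-\frac{i-a}{\rho_iF_i}\le\frac1{\rho_i}-\frac{i-a}{CN}.$$

Telescoping gives $\sum_{a<i<j}(i-a)\le CN$. This sum has $\nu\ge(a'-a)/2-2$ terms, and it is at least $(\nu-1)^2/2$. Hence

$$a'-a\le6+2\sqrt{2CN}\le9\sqrt{CN}.$$

*2) Loop freedom.* If $a'-a>1$, choose an integer $i$ with $a<i<a'$. By (13), $P$ uses the link $(u_i,u_{i+1})$ and $P'$ uses $(u_{i+1},u_i)$. Some mixed state uses both and has a loop. A loop-free round therefore increases $a$ by at most one.

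**Theorem 4.** *Consider the ring above, with $n=N+1$ legacy routers. For every $C\ge1$, a schedule whose mixed states have utilization at most $C$ has at least $\frac19\sqrt{N/C}$ rounds. Every loop-free schedule has at least $N$ rounds, whatever its utilization.*

For constant $\epsilon$, Theorem 1 updates this ring in $O(\sqrt n\log^{3/2}n)$ rounds. Its dependence on $n$ is thus also tight up to logarithmic factors.

## VIII. Concluding Remarks

We have studied how to move between loop-free destination-based routings when legacy routers update asynchronously. With fixed demands and steady-state loads, the worst-case cost is $\sqrt L/\epsilon$ rounds for $\epsilon\le1/64$, up to logarithmic factors. Only legacy routers count towards $L$, which quantifies what synchronized SDN routers contribute to an update. For constant $\epsilon$ in this range, the worst case in terms of network size is $\sqrt n$ in general and $n^{1/3}$ for acyclic unions, again up to logarithmic factors.

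Several questions remain. We have not determined the logarithmic factors, nor whether general networks can require $\sqrt n/\epsilon$ rounds as $\epsilon$ tends to zero. Our model also omits link delays and hop limits, which matter for packets that pass through transient loops.
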